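\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\FGW}{\mathit{FGW}}
\newcommand{\GW}{\mathit{GW}}
\newcommand{\Samp}{\operatorname{Samp}}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\bk}{\mathbf k}
\newcommand{\bl}{\mathbf l}

\title{A square-root law for linearizing\\ the Fused Gromov-Wasserstein distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph kernels and graph neural networks map each graph to a vector, whereas the Fused Gromov-Wasserstein distance ($\FGW$) aligns each pair of graphs anew. We determine, up to logarithmic factors, how much of the metric $\FGW$ a vector representation can retain. We construct \textbf{one embedding of all bounded attributed graphs}, of any size and with any node weights, into a Hilbert space. On graphs with at most $n$ nodes, its squared distance $D$ satisfies
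\[
\FGW\ \le\ D\ \lesssim\ \sqrt{\FGW}\,\log^2(2n/\FGW).
\]
The embedding comes from a randomized rule that aligns all graphs at once while looking at each of them separately. At any fixed accuracy it is computable in quasi-polynomial time. We also show that the square root is unavoidable: for every embedding with $D\ge\FGW$ and every $\varepsilon\in[1/n,1]$, two unlabeled graphs with $\FGW\le\varepsilon$ have $D$ of order at least $\min\{1,\sqrt{\varepsilon\log n}\}$. On almost all graphs our embedding has polylogarithmic distortion, and on planar graphs its guarantee does not depend on the number of nodes.
\end{abstract}

\section{Introduction}

Attributed graphs are compared in two quite different ways. Graph kernels and graph neural networks compute a representation of each graph in a common Hilbert space, where the whole of linear learning is available. Transportation distances instead search for the best correspondence between the nodes of the two graphs at hand. The Fused Gromov-Wasserstein distance of Vayer, Chapel, Flamary, Tavenard and Courty \cite{vayer}, which extends the Gromov-Wasserstein distance ($\GW$) \cite{memoli} to graphs with node features, is a standard example. It handles graphs of different sizes and explains their similarity by a coupling. On the other hand, it requires a non-convex optimization for every pair, and the couplings found for different pairs need not be compatible.

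\paragraph{A Hilbertian substitute for the transportation distance.}
The two approaches already meet in \cite{vayer}. Graphs are classified there by a support vector machine with the indefinite kernel $e^{-\gamma\FGW}$, which is treated, following \cite{luss}, as a perturbation of an unknown positive definite kernel. Does such a kernel exist? More generally, how much of the geometry of $\FGW$ survives when each graph must be represented before knowing which graph it will be compared with?

The difficulty is one of symmetry. A graph may have exponentially many approximate automorphisms. Two nearby graphs must then break their symmetries in the same way without communicating. We show that this can be done at the price of a square root and of logarithmic factors, and that the square root must be paid.

\paragraph{Linearizations and kernels for OT distances.}
For optimal transport (OT) in a fixed ground space, the question has a well-developed theory. Transport maps from a reference measure give bi-H\"older embeddings of the Wasserstein distance \cite{mdc,lm}. Hierarchical rounding gives embeddings into $L_1$ with polylogarithmic distortion \cite{kt,charikar,aik,la}, and some logarithmic loss is necessary \cite{kn}. All these constructions use the common ground space, which is what $\GW$ and $\FGW$ lack.

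For graphs, linear $\GW$ and linear $\FGW$ align every input to a reference graph \cite{bbs,nt}. Their error bounds involve the distance to the reference, and do not tend to zero with the distance between the inputs. Distances built from Weisfeiler-Lehman iterations \cite{wlgw} or from sampled distance matrices of a fixed order \cite{xw} give lower bounds on Gromov-Wasserstein-type distances, and can vanish on non-isomorphic graphs. Bilipschitz invariant theory gives two-sided guarantees for graphs of equal size compared through permutations, but the general distortion bound recorded in \cite{bsdm} is polynomial in the order $n!$ of the group. We know of no earlier two-sided guarantee for $\GW$ or $\FGW$ whose dependence on $n$ is subpolynomial.

\paragraph{Contributions.}
We first express the $\FGW$ loss through random binary tests (Section~\ref{sec:tests}). We then state the embedding theorem and the lower bound, and describe the alignment rule behind the embedding (Section~\ref{sec:main}). Section~\ref{sec:ex} treats particular classes of graphs. The proofs are in the supplementary material.

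Several ingredients are classical. Identifying nodes by their relations to a few random anchors goes back to \cite{babai,afk,fm}. Our sampler is hierarchical correlated rounding \cite{kt,charikar,la} with exponential clocks \cite{as}. Lemma~\ref{lem:three} is a form of an argument of Pikhurko \cite{pikhurko}. The main new step is to use the sampler twice: first on the nodes, which turns each choice of anchors into an alignment, and then on the choices of anchors themselves. The lower bound realizes the quotients of the cube studied by Khot and Naor \cite{kn} inside the $\GW$ space. It uses the gadgets of Cai, F\"urer and Immerman \cite{cfi} and, as in \cite{owwz}, the robust asymmetry of random graphs.

\paragraph{Notations.}
We write $[n]=\{1,\dots,n\}$, and $\Pi(h,g)$ for the set of couplings of two histograms $h$ and $g$. The relation $x\lesssim y$ means $x\le cy$ for an absolute constant $c$. Logarithms are natural. Given $n\ge2$ and $\varepsilon\in(0,1]$, we always set
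\[
\Lambda=\log(2n/\varepsilon)\ge1 .
\]
A function $D$ is \emph{of negative type} if $D(\mu,\nu)=\|\Phi(\mu)-\Phi(\nu)\|^2$ for some map $\Phi$ into a Hilbert space. In that case $e^{-\gamma D}$ is a positive definite kernel for every $\gamma>0$.

\section{Structured data as families of binary tests}
\label{sec:tests}

A structured datum $\mu=(h,a,C_1)$ consists of finitely many nodes, a histogram $h$ of positive node weights, features $a_i$ in a space $(\Omega_f,d)$, and a symmetric structure matrix $C_1$ with entries in $[0,1]$. Typical choices of $C_1$ are an adjacency matrix and a rescaled shortest-path matrix. Let $\mathcal S$ be the set of all such data, of all sizes. We fix a trade-off parameter $\alpha\in[0,1]$. For $\mu=(h,a,C_1)$ and $\nu=(g,b,C_2)$, the quantity defined in \cite{vayer} is
\[
\FGW_q(\mu,\nu)=\min_{\pi\in\Pi(h,g)}\sum_{i,j,k,l}\Big((1-\alpha)d(a_i,b_j)^q+\alpha|C_1(i,k)-C_2(j,l)|^q\Big)\pi_{ij}\pi_{kl}.
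\]
We write $\FGW$ for $\FGW_1$. This is the case in which \cite{vayer} prove the triangle inequality, by a gluing argument that is valid for arbitrary structure matrices. Other values of $q$ are discussed in Section~\ref{sec:ex}.

We assume that $d(a,b)=\PP(\chi(a)\ne\chi(b))$ for some random map $\chi:\Omega_f\to\{0,1\}$. Up to constant factors, this covers the usual feature distances.
\begin{itemize}
\item Thresholding a random coordinate gives the normalized $\ell_1$ distance on a cube of any dimension.
\item Assigning an independent fair bit to each discrete label gives half the discrete metric. Choosing a random coordinate first gives half the normalized Hamming distance between vectors of Weisfeiler-Lehman labels.
\item On a Euclidean set of diameter at most $1$, take the parity of the number of hyperplanes of a Poisson process that separate $a$ from a base point. At the appropriate intensity this gives $(1-e^{-2\|a-b\|})/2$, which lies between $\|a-b\|/3$ and $\|a-b\|$.
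\end{itemize}

A \emph{test} $\theta$ is a random rule that assigns a bit $T^\mu_\theta(i,k)$ to each ordered pair of nodes of each $\mu\in\mathcal S$. With probability $\alpha$ the rule is $\mathbf 1\{C_1(i,k)>s\}$, where $s$ is uniform in $[0,1]$. With probability $(1-\alpha)/2$ each, it is $\chi(a_i)$ or $\chi(a_k)$. Thus
\[
\ell(i,k;j,l):=\PP\big(T^\mu_\theta(i,k)\ne T^\nu_\theta(j,l)\big)
=\alpha|C_1(i,k)-C_2(j,l)|+\tfrac{1-\alpha}2\big(d(a_i,b_j)+d(a_k,b_l)\big).
\]
For $\pi,\pi'\in\Pi(h,g)$ we set
\[
G_\pi(i,j)=\sum_{k,l}\ell(i,k;j,l)\,\pi_{kl},\qquad E(\pi',\pi)=\sum_{i,j}G_\pi(i,j)\,\pi'_{ij}.
\]
The form $E$ is symmetric, takes values in $[0,1]$, and satisfies $\FGW(\mu,\nu)=\min_\pi E(\pi,\pi)$.

When $\nu=\mu$ and $\pi$ is the diagonal coupling, $G_\pi$ is the \emph{row distance}
\[
\rho_\mu(i,i')=\tfrac{1-\alpha}2\,d(a_i,a_{i'})+\alpha\sum_kh_k|C_1(i,k)-C_1(i',k)|.
\]
For $\tau\in[0,1]$, we call $\mu$ \emph{$\tau$-separated} if every nonzero value of $\rho_\mu$ is at least $\tau$. Every datum is $0$-separated.

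\section{Simultaneous alignment approach for structured data}
\label{sec:main}

\subsection{A distance of negative type}

Our main result compares $\FGW$ with the probability that two data disagree on one random binary property.

\begin{theorem}[Square-root embedding]
\label{thm:upper}
There is a random map $F:\mathcal S\to\{0,1\}$ such that $D(\mu,\nu):=\PP(F(\mu)\ne F(\nu))$ has the following property. Let $n\ge2$ and $\varepsilon\in(0,1]$. If $\mu$ and $\nu$ have at most $n$ nodes and $\FGW(\mu,\nu)\le\varepsilon$, then
\begin{equation}
\label{eq:holder}
\FGW(\mu,\nu)\ \le\ D(\mu,\nu)\ \lesssim\ \Lambda^2\sqrt\varepsilon .
\end{equation}
If in addition $\mu$ and $\nu$ are $\tau$-separated with $\tau>0$, then
\begin{equation}
\label{eq:sep}
D(\mu,\nu)\ \lesssim\ \Lambda^5\,\varepsilon/\tau .
\end{equation}
\end{theorem}

The map $F$ does not depend on $n$, $\varepsilon$ or $\tau$. The constants do not depend on $\alpha$, on the node weights or on the feature space. Letting $\varepsilon\to0$ shows that $D$ vanishes exactly where $\FGW$ does. Since
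\[
D(\mu,\nu)=\|F(\mu)-F(\nu)\|_{L_1}=\|F(\mu)-F(\nu)\|_{L_2}^2,
\]
$D$ satisfies the triangle inequality and is of negative type. In particular, $e^{-\gamma D}$ is a positive definite kernel that lies between $e^{-O(\gamma\Lambda^2\sqrt\varepsilon)}$ and $e^{-\gamma\FGW}$.

No vector representation does substantially better, whatever its dimension or computational cost. Let $\mathcal G_n\subset\mathcal S$ consist of the unweighted graphs of diameter at most $2$ with at most $n$ nodes. They carry uniform weights, one common feature, and half the shortest-path distance as structure. We regard them up to isomorphism.

\begin{theorem}[Optimality]
\label{thm:lower}
For every $\alpha\in(0,1]$ there is $c>0$ such that the following holds.
\begin{enumerate}
\item[(i)] Let $n$ be large enough, and let $D\ge\FGW$ be any function of negative type on $\mathcal G_n$. For every $\varepsilon\in[1/n,1]$, some $\mu,\nu\in\mathcal G_n$ satisfy
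\[
\FGW(\mu,\nu)\le\varepsilon\qquad\text{and}\qquad D(\mu,\nu)\ge c\min\big\{1,\sqrt{\varepsilon\log n}\big\}.
\]
There is also a pair with $\FGW(\mu,\nu)\lesssim n^{-2}$ and $D(\mu,\nu)\ge c/n$.
\item[(ii)] For every $\gamma>0$ and every positive definite kernel $\kappa$ on $\bigcup_n\mathcal G_n$,
\[
\sup_{\mu,\nu}\big|\kappa(\mu,\nu)-e^{-\gamma\FGW(\mu,\nu)}\big|\ \ge\ \tfrac12\big(1-e^{-c\gamma}\big).
\]
\end{enumerate}
\end{theorem}

By (i), $1/2$ is the best H\"older exponent among bounds with subpolynomial dependence on $n$, and the dependence on $n$ cannot be removed. The graphs of $\mathcal G_n$ are $\alpha/n$-separated, so the factor $1/\tau$ in \eqref{eq:sep} is also needed.

For comparison with (ii), a constant kernel has error at most $\frac12(1-e^{-\gamma})$. In the worst case, then, $e^{-\gamma\FGW}$ is not a small perturbation of any positive definite kernel. Theorem~\ref{thm:upper} describes the weaker relation that does hold.

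\subsection{Aligning all structured data at once}

We associate with each $\mu$ a map $\phi_\mu$ from one common probability space to its nodes, with law $h$. Any two data are then coupled by $(\phi_\mu,\phi_\nu)$, and all these couplings are marginals of one joint law. The construction has a depth parameter $m$, which is a power of two.

\paragraph{The sampler.}
A \emph{seed} $\omega$ consists of independent standard exponential variables $X_v$, one for each binary word $v$ of length $1,2,4,\dots,m$, and of an independent uniform variable. The input is a probability vector $p$ on a finite ordered set $Z$, together with a word $w(z)\in\{0,1\}^m$ for each $z\in Z$. Let $p(v)$ be the mass of the elements whose word begins with $v$.

Start from the empty word. At stage $r=0,\dots,\log_2m$, move to the extension $v$ of length $2^r$ that minimizes $X_v/p(v)$ among those with $p(v)>0$. At the end, use the uniform variable to draw an element from $p$ conditioned on the word reached. We denote this element by $\Samp_\omega(p,w)$.

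\paragraph{The alignment rule.}
The following independent random objects are shared by all data: tests $\xi=(\theta_t)_{t\le m}$, tests and seeds $\zeta=(\theta'_t,\omega_t,\omega'_t)_{t\le m}$, and a seed $\omega_0$. A datum $\mu$ is processed in three steps.
\begin{enumerate}
\item For each sequence $\bk=(k_1,\dots,k_m)$ of nodes, called anchors, define
\[
w_\bk(i)=\big(T^\mu_{\theta_t}(i,k_t)\big)_{t\le m},\qquad \phi^\mu_\bk(\omega)=\Samp_\omega(h,w_\bk).
\]
\item Give each anchor sequence the word
\[
W(\bk)=\Big(T^\mu_{\theta'_t}\big(\phi^\mu_\bk(\omega_t),\phi^\mu_\bk(\omega'_t)\big)\Big)_{t\le m}.
\]
\item Select $\hat\bk=\Samp_{\omega_0}(h^{\otimes m},W)$ and return the map $\phi_\mu=\phi^\mu_{\hat\bk}$.
\end{enumerate}
Given the shared objects, let $\hat\pi_{\mu\nu}$ be the law of $(\phi_\mu(\omega),\phi_\nu(\omega))$ for a fresh seed $\omega$.

\begin{theorem}[Simultaneous alignment]
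\label{thm:align}
We always have $\hat\pi_{\mu\nu}\in\Pi(h,g)$. Suppose that $\mu$ and $\nu$ have at most $n$ nodes and are $\tau$-separated, and that $\max\{\FGW(\mu,\nu),1/m\}\le\varepsilon\le1$. Then for every $\delta\in(0,1]$,
\[
\PP\big(E(\hat\pi_{\mu\nu},\hat\pi_{\mu\nu})>20\delta\big)\ \le\ \frac{10^4\,\Lambda^4\,\varepsilon}{\delta\max\{\delta,\tau\}} .
\]
\end{theorem}

The origin of the square root is as follows. If the anchors of $\mu$ and $\nu$ were drawn from an optimal coupling, Step 1 would align the two data at cost $O(\Lambda^2\varepsilon)$. Steps 2 and 3 make up for not knowing that coupling. To accuracy $\delta$, the map $\phi^\mu_\bk$ is determined by about $\Lambda/\delta$ anchors, so there are only $e^{O(\Lambda^2/\delta)}$ essentially different maps. About $\Lambda^2/\delta^2$ bits of $W$ suffice to tell them apart. The two data agree on that many bits as soon as $\Lambda^4\varepsilon\ll\delta^2$.

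\subsection{Algorithmic solution}

The rule can be run by enumerating the anchor sequences. We count arithmetic operations, draws of random variables and evaluations of tests.

\begin{corollary}[Binary codes]
\label{cor:codes}
Let $n,N\ge2$ and $\delta\in(0,1/2)$. With shared randomness, each datum with at most $n$ nodes can be encoded separately by $O(\delta^{-2}\log N)$ bits, at a cost of $\exp(O(\delta^{-2}\log^5(n/\delta)))$ operations per bit, with the following guarantee. For any fixed set of $N$ data, with probability at least $1-1/N$, the normalized Hamming distance $H$ between the codes of every pair satisfies
\[
\FGW-\delta\ \le\ H\ \le\ O(\Lambda^2\sqrt\varepsilon)+2\delta\qquad\text{whenever }\FGW\le\varepsilon\le1.
\]
\end{corollary}

The length of the codes does not depend on $n$, and no optimization is performed on pairs of graphs.

\section{Illustration on classes of graphs}
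\label{sec:ex}

\subsection{Almost all graphs}

Fix $\alpha>0$. With probability tending to one, a uniformly random graph on $n$ nodes has diameter $2$ and any two rows of its adjacency matrix differ in at least $2n/5$ places. It is then $\alpha/5$-separated.

Moreover, a nonzero value of $\FGW$ on $\mathcal G_n$ is at least $\alpha n^{-8}/2$. Indeed, an optimal coupling is a convex combination of at most $n^2$ vertices of $\Pi(h,g)$, and one of them has weight at least $n^{-2}$. The nonzero entries of this vertex are at least $n^{-2}$, so its cost, being nonzero, is at least $\alpha n^{-4}/2$. Hence \eqref{eq:sep} gives
\[
\FGW\le D\le O_\alpha(\log^5n)\,\FGW
\]
for \emph{every} pair of $\alpha/5$-separated graphs in $\mathcal G_n$, however close they are. On the whole of $\mathcal G_n$, Theorem~\ref{thm:lower} forces a factor of order at least $n$.

\subsection{Planar graphs and point clouds}

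Say that $\mu$ has \emph{dimension at most} $d_0\ge1$ if, for every $r\in(0,1]$, its nodes can be partitioned into at most $(2/r)^{d_0}$ sets of $\rho_\mu$-diameter at most $r$. On such data the same distance $D$ satisfies a bound that is free of $n$.

\begin{corollary}[Size-free bound]
\label{cor:dim}
If $\mu$ and $\nu$ have dimension at most $d_0$ and $\FGW(\mu,\nu)\le\varepsilon\le1$, then $D(\mu,\nu)\lesssim d_0^2\sqrt\varepsilon\,\log^2(2/\varepsilon)$.
\end{corollary}

Point clouds of diameter at most $1$ in $\mathbb R^{p}$, with Euclidean structure and $1$-Lipschitz features, have dimension $O(p)$. The exponent $1/2$ therefore holds in every dimension, with a constant that is polynomial in $p$.

Connected planar graphs, with rescaled shortest-path structure, arbitrary node weights and labels from a fixed finite alphabet, have bounded dimension. This class contains all trees and most molecular graphs. To see the claim, note that the structural part of $\rho_\mu(i,i')$ is $\alpha$ times the probability that a random ball contains exactly one of $i$ and $i'$. The balls of a planar graph have VC-dimension at most $4$ \cite{bt}, so the dual set system has VC-dimension less than $2^5$. By Haussler's packing bound \cite{haussler}, at most $O(1/r)^{32}$ nodes are pairwise more than $r$ apart for this probability. It remains to split the resulting cells by label.

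\subsection{Other exponents $q$}

For $q\ge1$, Jensen's inequality and the bound $1$ on all costs give $\FGW^{\,q}\le\FGW_q\le\FGW$. Thus $D$ is also a two-sided substitute for $\FGW_q$, with exponent $1/(2q)$.

The exponent $1/2$ is retained on discrete data. If all nonzero feature distances and all nonzero differences between structure entries are at least $1/L$, then $\FGW\le L^{q-1}\FGW_q$. This applies to adjacency matrices with discrete labels, and to shortest-path matrices of graphs of diameter at most $L$, divided by $L$. Since $L=2$ on $\mathcal G_n$, Theorem~\ref{thm:lower} holds for every $q\ge1$, with $c$ depending on $q$.

\section{Discussion and conclusion}

Replacing pairwise transport between attributed graphs by a vector representation costs a square root, up to logarithmic factors. The same is true of replacing pairwise optimal couplings by compatible ones, since any random simultaneous alignment defines a function of negative type that dominates $\FGW$.

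The results are theoretical, and three questions remain open. First, the factor in front of $\sqrt\varepsilon$ is only located between $\sqrt{\log n}$ and $\log^2 n$. Second, the alignment rule takes quasi-polynomial time and is not a practical algorithm. We do not know whether polynomial time is possible. Third, for $q=2$ and real-valued structure matrices, we only locate the optimal exponent in $[1/4,1/2]$.

\section{Supplementary Material}

\subsection{Proofs}

Throughout, $\mu=(h,a,C_1)$ and $\nu=(g,b,C_2)$. The indices $i,i',k$ denote nodes of $\mu$, and $j,l,l'$ denote nodes of $\nu$. We often use the identity $n^2e^{-2\Lambda}=\varepsilon^2/4$.

\subsubsection{Bounds}

The first lemma controls the quadratic loss of a coupling by a linear cost.

\begin{lemma}
\label{lem:three}
For all $\pi,\pi'\in\Pi(h,g)$, we have $E(\pi',\pi')\le E(\pi,\pi)+2\sum_{i,j}G_\pi(i,j)\pi'_{ij}$.
\end{lemma}

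\begin{proof}
Draw $(i,j)$ from $\pi'$, and then $i'$ given $j$ so that $(i',j)$ has law $\pi$. Independently, draw $(k,l)$ from $\pi'$, and then $l'$ given $k$ so that $(k,l')$ has law $\pi$. For an independent test $\theta$, consider the four bits
\[
T^\mu_\theta(i,k),\qquad T^\nu_\theta(j,l'),\qquad T^\mu_\theta(i',k),\qquad T^\nu_\theta(j,l).
\]
The first and the last differ with probability $E(\pi',\pi')$. Consecutive bits differ with probabilities $E(\pi',\pi)$, $E(\pi,\pi)$ and $E(\pi,\pi')$. The union bound and the symmetry of $E$ give the claim.
\end{proof}

The second lemma expresses the stability of the sampler.

\begin{lemma}
\label{lem:samp}
The element $\Samp_\omega(p,w)$ has law $p$. Let $(p',w')$ be a second input, and fix any coupling of $p$ and $p'$. Let $\eta_r$ be the probability, under this coupling, that the two words differ within their first $2^r$ bits. Then, for $2^s\le m$, the words of $\Samp_\omega(p,w)$ and $\Samp_\omega(p',w')$ differ within their first $2^s$ bits with probability at most $4\sum_{r=0}^s\eta_r$.
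\end{lemma}

\begin{proof}
The variables used at different stages are independent. From a word $v$, the sampler therefore moves to an extension $u$ with probability $q_u=p(u)/p(v)$. This proves the first claim.

Suppose that both runs are at $v$ before stage $r$, and let $q'_u=p'(u)/p'(v)$. If $q_u,q'_u>0$, both move to $u$ exactly when $X_{u'}\ge X_u\max\{q_{u'}/q_u,\,q'_{u'}/q'_u\}$ for all extensions $u'$, up to a null event. This has probability
\[
\Big(\sum_{u'}\max\{q_{u'}/q_u,\,q'_{u'}/q'_u\}\Big)^{-1}\ \ge\ \frac{\min\{q_u,q'_u\}}{\sum_{u'}\max\{q_{u'},q'_{u'}\}} .
\]
Put $t=\frac12\|q-q'\|_1$. Summing over $u$, the runs stay together with probability at least $(1-t)/(1+t)\ge1-\|q-q'\|_1$. Both runs are at $v$ with probability at most $p(v)$, and
\[
p(v)\|q-q'\|_1\le\sum_u|p(u)-p'(u)|+|p(v)-p'(v)|\le2\sum_u|p(u)-p'(u)|,
\]
where $u$ ranges over the extensions of $v$. Summing over $v$, the runs first separate at stage $r$ with probability at most $2\sum_{|u|=2^r}|p(u)-p'(u)|\le4\eta_r$.
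\end{proof}

\subsubsection{Simultaneous alignment}

We work under the assumptions of Theorem~\ref{thm:align} and fix an optimal coupling $\pi$, so that $E(\pi,\pi)\le\varepsilon$.

Fix $\xi$. Let $\bk$ and $\bl$ be anchor sequences of $\mu$ and $\nu$, and let $\pi_{\bk\bl}$ be the law of $(\phi^\mu_\bk(\omega),\phi^\nu_\bl(\omega))$. By Lemma~\ref{lem:samp} it belongs to $\Pi(h,g)$. In particular $\hat\pi_{\mu\nu}=\pi_{\hat\bk\hat\bl}$ does, where $\hat\bl$ is the sequence selected for $\nu$. Define
\begin{equation}
\label{eq:Delta}
\Delta(\bk,\bl)=E(\pi_{\bk\bl},\pi_{\bk\bl})
=\PP_{\theta,\omega,\omega'}\Big(T^\mu_\theta\big(\phi^\mu_\bk(\omega),\phi^\mu_\bk(\omega')\big)\ne T^\nu_\theta\big(\phi^\nu_\bl(\omega),\phi^\nu_\bl(\omega')\big)\Big).
\end{equation}
We use the same definition for two anchor sequences of the same datum. The right-hand side shows that $\Delta$ satisfies the triangle inequality. It also shows that, given $\xi$, the words $W(\bk)$ and $W(\bl)$ differ independently in each position with probability $\Delta(\bk,\bl)$.

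We first analyze Step 1 with optimally coupled anchors.

\begin{lemma}
\label{lem:step1}
If $(\bk,\bl)$ has law $\pi^{\otimes m}$ and is independent of $\xi$, then $\EE\,\Delta(\bk,\bl)\le75\Lambda^2\varepsilon$.
\end{lemma}

\begin{proof}
The triples $(\theta_t,k_t,l_t)$ are independent. Hence, for fixed nodes $i$ and $j$, the words $w_\bk(i)$ and $w_\bl(j)$ differ independently in each position with probability $G_\pi(i,j)$.

Let $I=\phi^\mu_\bk(\omega)$ and $J=\phi^\nu_\bl(\omega)$ for a fresh seed $\omega$. Fix $\delta\in(0,1]$, and let $p$ be the least power of two with $p\ge2\Lambda/\delta$. We claim that
\begin{equation}
\label{eq:tail1}
\PP\big(G_\pi(I,J)>\delta\big)\le9p\varepsilon\le36\Lambda\varepsilon/\delta .
\end{equation}
If $p>m$, this is trivial because $\varepsilon\ge1/m$. Otherwise, condition on $(\xi,\bk,\bl)$ and apply Lemma~\ref{lem:samp} with the coupling $\pi$. We have
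\[
\EE\,\eta_r\le2^r\sum_{i,j}\pi_{ij}G_\pi(i,j)\le2^r\varepsilon .
\]
So the words of $I$ and $J$ differ within their first $p$ bits with probability at most $8p\varepsilon$. The probability that some pair $(i,j)$ with $G_\pi(i,j)>\delta$ agrees on these bits is at most $n^2e^{-\delta p}\le\varepsilon^2/4$. This proves \eqref{eq:tail1}.

Integrating \eqref{eq:tail1} over $\delta\in[\varepsilon,1]$ gives $\EE\,G_\pi(I,J)\le\varepsilon+36\Lambda\varepsilon\log(1/\varepsilon)$. By Lemma~\ref{lem:three},
\[
\EE\,\Delta(\bk,\bl)\le\varepsilon+2\,\EE\,G_\pi(I,J)\le75\Lambda^2\varepsilon.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:align}]
Put $u=\max\{\delta,\tau\}$. Let $p$ and $M$ be the least powers of two with $p\ge2\Lambda/u$ and $M\ge2p\Lambda/\delta$. Then
\[
2\le p\le M\le\frac{16\Lambda^2}{\delta u}.
\]
It suffices to prove
\begin{equation}
\label{eq:goal}
\PP\big(\Delta(\hat\bk,\hat\bl)>20\delta\big)\le601\,M\Lambda^2\varepsilon .
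\end{equation}
This is trivial if $M>m$, so we assume $M\le m$.

\paragraph{Truncating the anchors.}
Let $\bk^\circ$ be obtained from $\bk$ by keeping the first $p$ anchors and replacing the others by the first node of $\mu$. There are at most $n^p$ truncated sequences. Given $\xi$, call $\bk$ \emph{good} if $w_\bk(i)$ and $w_\bk(i')$ differ within their first $p$ bits whenever $\rho_\mu(i,i')>\delta$. By separation, such a pair has $\rho_\mu(i,i')\ge u$. So if $\bk$ has law $h^{\otimes m}$ and is independent of $\xi$,
\begin{equation}
\label{eq:good}
\PP(\bk\text{ is not good})\le n^2e^{-up}\le\varepsilon^2/4 .
\end{equation}

For every node, the words given by $w_\bk$ and $w_{\bk^\circ}$ have the same first $p$ bits. The two samplers therefore make the same moves up to length $p$. Consequently the nodes $\phi^\mu_\bk(\omega)$ and $\phi^\mu_{\bk^\circ}(\omega)$ agree on the first $p$ bits of $w_\bk$. If $\bk$ is good, their row distance is at most $\delta$. Lemma~\ref{lem:three}, applied to $\mu$ and itself with the diagonal coupling, then gives
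\begin{equation}
\label{eq:trunc}
\Delta(\bk,\bk^\circ)\le2\delta\qquad\text{for good }\bk .
\end{equation}
The same definitions and bounds apply to $\nu$.

\paragraph{The exceptional events.}
By Lemma~\ref{lem:samp}, the conditional law of $\hat\bk$ given $(\xi,\zeta)$ is always $h^{\otimes m}$. Hence $\hat\bk$ is independent of $(\xi,\zeta)$. The same holds for $\hat\bl$, although not in general for the pair $(\hat\bk,\hat\bl)$. Write $H(\cdot,\cdot)$ for the number of differences among the first $M$ bits of the words $W$ of two anchor sequences. We consider four events.

\begin{enumerate}
\item[(a)] $H(\hat\bk,\hat\bl)>0$. Condition on $(\xi,\zeta)$ and apply Lemma~\ref{lem:samp} to Step 3, with the coupling $\pi^{\otimes m}$. Lemma~\ref{lem:step1} gives $\EE\,\eta_r\le2^r\cdot75\Lambda^2\varepsilon$. So this event has probability at most $600M\Lambda^2\varepsilon$.

\item[(b)] $\hat\bk$ or $\hat\bl$ is not good. By independence and \eqref{eq:good}, this has probability at most $\varepsilon^2/2$.

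\item[(c)] $\hat\bk$ is good and $H(\hat\bk,\hat\bk^\circ)>4\delta M$, or the same holds for $\hat\bl$. Conditioning on $(\xi,\hat\bk)$ does not change the law of $\zeta$. So $H(\hat\bk,\hat\bk^\circ)$ is conditionally binomial, with mean at most $2\delta M$ by \eqref{eq:trunc}. By Chernoff's bound, the event has probability at most $2e^{-2\delta M/3}\le2e^{-2\Lambda}$.

\item[(d)] Some truncated sequences $\bk^\circ$ of $\mu$ and $\bl^\circ$ of $\nu$ satisfy $\Delta(\bk^\circ,\bl^\circ)>16\delta$ and $H(\bk^\circ,\bl^\circ)\le8\delta M$. Condition on $\xi$. Chernoff's bound and a union bound give probability at most $n^{2p}e^{-2\delta M}\le e^{-2p\Lambda}\le e^{-2\Lambda}$.
\end{enumerate}
The total probability of these events is at most $601M\Lambda^2\varepsilon$.

\paragraph{Conclusion.}
Suppose that none of them occurs. Excluding (a), (b) and (c) gives $H(\hat\bk^\circ,\hat\bl^\circ)\le8\delta M$. Excluding (d) then gives $\Delta(\hat\bk^\circ,\hat\bl^\circ)\le16\delta$. By \eqref{eq:trunc} and the triangle inequality, $\Delta(\hat\bk,\hat\bl)\le20\delta$. This proves \eqref{eq:goal}.
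\end{proof}

\subsubsection{The square-root embedding}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
At depth $m$, draw the shared objects, a fresh test $\theta$ and fresh seeds $\omega,\omega'$. Set $F_m(\mu)=T^\mu_\theta(\phi_\mu(\omega),\phi_\mu(\omega'))$. By \eqref{eq:Delta},
\[
D_m(\mu,\nu):=\PP\big(F_m(\mu)\ne F_m(\nu)\big)=\EE\,E(\hat\pi_{\mu\nu},\hat\pi_{\mu\nu})\ \ge\ \FGW(\mu,\nu).
\]
Suppose that $m\ge1/\varepsilon$. Integrating the bound of Theorem~\ref{thm:align} with $\tau=0$ gives
\begin{equation}
\label{eq:Dm}
D_m(\mu,\nu)\le20\int_0^\infty\min\Big\{1,\frac{10^4\Lambda^4\varepsilon}{\delta^2}\Big\}\,d\delta=4000\,\Lambda^2\sqrt\varepsilon .
\end{equation}
For $\tau$-separated data it gives
\[
D_m(\mu,\nu)\le20\varepsilon+20\int_\varepsilon^1\frac{10^4\Lambda^4\varepsilon}{\delta\tau}\,d\delta\lesssim\Lambda^5\varepsilon/\tau .
\]

Now let $m\to\infty$ along a free ultrafilter. The finite-dimensional laws of $(F_m(\mu))_{\mu\in\mathcal S}$ converge to a consistent family. By Kolmogorov's extension theorem, this family is the law of a random map $F:\mathcal S\to\{0,1\}$. Each $D(\mu,\nu)$ is the limit of $D_m(\mu,\nu)$, so it inherits the three inequalities.
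\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:codes}]
Choose a power of two $m=O(\delta^{-2}\log^4(n/\delta))$ with $4000\log^2(2nm)/\sqrt m\le\delta$. Applying \eqref{eq:Dm} with $\max\{\varepsilon,1/m\}$ in place of $\varepsilon$ gives
\[
\FGW\le D_m\le4000\Lambda^2\sqrt\varepsilon+\delta .
\]
Encode $\mu$ by $\lceil2\delta^{-2}\log N\rceil$ independent copies of $F_m(\mu)$. By Hoeffding's inequality and a union bound, $|H-D_m|\le\delta$ for all pairs with probability at least $1-1/N$.

One copy uses $O(m)$ seeds, each of size $O(2^m)$. It runs the sampler $O(m)$ times for each of the at most $n^m$ anchor sequences, and once on the set of these sequences. This takes $n^{O(m)}$ operations.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dim}]
Take a partition of the nodes of $\mu$ into cells of $\rho_\mu$-diameter at most $r$. Let $\pi'$ be the coupling of $h$ with itself that resamples a node within its cell. Lemma~\ref{lem:three} with the diagonal coupling gives $E(\pi',\pi')\le2r$.

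Form a datum whose nodes are the cells, with their total weights. Its structure is the weighted average of $C_1$ over each pair of cells. The feature of a cell is the feature of a member that minimizes the weighted average feature distance to the cell. By Jensen's inequality, sending each node to its cell costs at most $E(\pi',\pi')\le2r$.

Applying this with $r_s=4^{-s}\varepsilon$ for $s\ge0$, we get data $\mu_s$ with at most $(2/r_s)^{d_0}$ nodes and $\FGW(\mu,\mu_s)\le2r_s$. Define $\nu_s$ likewise. Then $\FGW(\mu_s,\mu_{s+1})\le\min\{1,3r_s\}$, so \eqref{eq:holder} gives
\[
D(\mu_s,\mu_{s+1})\lesssim d_0^2\,2^{-s}\sqrt\varepsilon\,\big(\log(2/\varepsilon)+s\big)^2 .
\]
The same bound holds for $D(\nu_s,\nu_{s+1})$. It holds with $s=0$ for $D(\mu_0,\nu_0)$, because $\FGW(\mu_0,\nu_0)\le\min\{1,5\varepsilon\}$. Finally, $\mu_s$ has no more nodes than $\mu$, so $D(\mu_s,\mu)\to0$ by \eqref{eq:holder}, and similarly for $\nu$. The triangle inequality for $D$ and summation over $s$ conclude the proof.
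\end{proof}

\subsubsection{The square root is optimal}

On $\mathcal G_n$ we have $\FGW=\alpha\,\GW$, where $\GW$ denotes the case $\alpha=1$. In this part $E$ is the loss for $\alpha=1$, the letters $k$ and $b$ are integer parameters, and $|z|$ is the Hamming weight. We use two published results.

\begin{itemize}
\item \emph{Gallager's codes} \cite{gallager}. There is $\beta>0$ such that, for every large multiple $N$ of $6$, some matrix $A\in\mathbb F_2^{N\times N/2}$ has three ones per row, has six ones per column, and satisfies $|u|\ge\beta N$ for every nonzero $u$ with $u^\top A=0$.
\item \emph{The Hajnal-Szemer\'edi theorem} \cite{hs}. The vertices of a graph of maximum degree less than $k$ can be partitioned into $k$ independent sets whose sizes differ by at most one.
\end{itemize}

\paragraph{The classes.}
Let $b\ge1$. Let $k\ge k_0$ be a multiple of $6$, where $k_0\ge24$ is a large absolute constant that is itself a multiple of $6$. Put $N=kb$ and take $A$ as above. We call its rows \emph{equations} and its columns \emph{variables}. An equation shares a variable with at most $15$ others. So the equations can be partitioned into $k$ \emph{blocks} of size $b$, in such a way that the equations of a block have disjoint variables. Let $B(e)$ be the block of the equation $e$.

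Our graphs have one class of nodes for each equation and one for each variable, hence $K=3N/2$ classes. Call a pair of classes \emph{special} if they are equal, or if they are an equation $e$ and one of the $3b$ variables of $B(e)$. Each class is in at most $6b+1$ special pairs.

\begin{lemma}
\label{lem:asym}
There are bits $R_{vv'}=R_{v'v}$, indexed by the non-special pairs of classes, with the following properties.
\begin{enumerate}
\item[(1)] For any classes $v$ and $v'$, possibly equal, some class $v''$ has $R_{vv''}=R_{v'v''}=1$.
\item[(2)] Let $\sigma,\sigma'$ be permutations of the classes, and let $s$ be the sum of the numbers of points they move. Then for at least $Ks/112$ ordered pairs $(v,v')$, the bits $R_{vv'}$ and $R_{\sigma(v)\sigma'(v')}$ are both defined and are different.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose the bits independently and uniformly. Since $K-12b-3\ge K/2$, property (1) fails with probability at most $K^2(3/4)^{K/2}$.

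For (2), fix $\sigma,\sigma'$ with $s\ge1$. By symmetry, assume that $\sigma$ moves at least $s/2$ points. For each moved $v$, at least $K-12b-3\ge K/2$ classes $v'$ make $\{v,v'\}$ and $\{\sigma(v),\sigma'(v')\}$ non-special and distinct, because equality forces $v'=\sigma(v)$. This gives at least $Ks/4$ comparisons between two distinct bits.

Each bit occurs in at most four comparisons, so each comparison shares a bit with at most six others. We can thus choose at least $Ks/28$ comparisons on disjoint bits. By Hoeffding's inequality, fewer than a quarter of them are mismatches with probability at most $e^{-Ks/224}$. There are at most $(2K^2)^s$ pairs $(\sigma,\sigma')$ with a given $s$. For $k_0$ large enough, the total failure probability is less than $1$.
\end{proof}

\paragraph{The graphs.}
For $z\in\mathbb F_2^N$ we define a graph $\Gamma_z$ with $4^b$ nodes in each class.
\begin{itemize}
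\item In the class of a variable $f$, half of the nodes carry the bit $0$ and half carry the bit $1$.
\item The nodes in the class of an equation $e$ are the assignments $x$ of the $3b$ variables of $B(e)$ such that $(Ax)_{e'}=z_{e'}$ for all $e'\in B(e)$.
\item For a special pair $(e,f)$, the node $x$ is adjacent to the nodes of class $f$ that carry the bit $x_f$. There are no edges inside a class.
\item A non-special pair of classes $(v,v')$ is joined completely if $R_{vv'}=1$, and not at all otherwise.
\end{itemize}
By property (1), $\Gamma_z$ has diameter $2$. Its structure matrix therefore equals $1/2$ on edges and $1$ on the other pairs of distinct nodes. It has $\frac32kb\,4^b$ nodes.

\begin{lemma}
\label{lem:quot}
For all $z$ and $y$, the graphs $\Gamma_z$ and $\Gamma_{z+Ay}$ are isomorphic. Moreover, with $Q(z,z')=\min_y|z+z'+Ay|$,
\[
\frac1{225}\cdot\frac b{K^2}\,Q(z,z')\ \le\ \GW(\Gamma_z,\Gamma_{z'})\ \le\ \frac b{K^2}\,Q(z,z').
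\]
\end{lemma}

\begin{proof}
An isomorphism is obtained by adding $y$ to every assignment $x$, and exchanging the two halves of the class of $f$ whenever $y_f=1$.

Suppose that $z$ and $z'$ differ only at $e_0$, and let $f$ be a variable of $e_0$. Flip $x_f$ in every node of the $b$ classes $e\in B(e_0)$. This is a bijection from the nodes of $\Gamma_z$ to those of $\Gamma_{z'}$. It changes adjacency only between these classes and the class of $f$, so its cost is $\frac12\cdot2b/K^2$. The upper bound follows from the triangle inequality and the isomorphisms.

For the lower bound, let $\pi$ be any coupling, and let $\eta$ be the mass that it sends from a class to a different class. By Birkhoff's theorem, the induced coupling of classes is the law of $(v,\sigma(v))$, where $v$ is uniform and $\sigma$ is an independent random permutation. On average $\sigma$ moves $\eta K$ points. Applying property (2) to two independent copies of $\sigma$ gives
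\[
E(\pi,\pi)\ge\frac1{2K^2}\cdot\frac{K\cdot2\eta K}{112}=\frac\eta{112}.
\]
Keep the part of $\pi$ that preserves classes, and complete it inside each class to a coupling $\pi'$. This is possible because each class has the same mass in both graphs. Only a mass $\eta$ is changed and the loss is at most $1$, so
\begin{equation}
\label{eq:repair}
E(\pi',\pi')\le E(\pi,\pi)+2\eta\le225\,E(\pi,\pi).
\end{equation}

Independently for each class, draw a pair of nodes from $\pi'$ conditioned on that class. For a variable $f$, let $y_f$ be the sum of the two bits obtained. For an equation $e$, let $x^e$ be the sum of the two assignments obtained. For a special pair $(e,f)$, the two graphs disagree on the adjacency of the drawn nodes exactly when $x^e_f\ne y_f$. Hence
\[
E(\pi',\pi')\ge\frac1{K^2}\,\EE\sum_e\#\{\text{variables $f$ of }B(e):x^e_f\ne y_f\}.
\]
For $e'\in B(e)$ we have $(Ax^e)_{e'}=(z+z')_{e'}$. So if $(z+z'+Ay)_{e'}=1$, then $x^e$ and $y$ differ on a variable of $e'$. The equations of a block have disjoint variables, and each $e'$ lies in $B(e)$ for $b$ values of $e$. The sum is therefore at least $b\,|z+z'+Ay|\ge b\,Q(z,z')$. Together with \eqref{eq:repair}, this proves the lower bound.
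\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Note that $b/K^2=4/(9k^2b)=4/(9kN)$. Let $z$ and $z^*$ be independent and uniform in $\mathbb F_2^N$. Let $z^T$ be obtained from $z$ by choosing a uniform coordinate and resampling it, $T$ times independently. Lemma~\ref{lem:quot} gives
\begin{equation}
\label{eq:near}
\FGW(\Gamma_z,\Gamma_{z^T})\le\frac T{k^2b}.
\end{equation}
The image of $A$ has at most $2^{N/2}$ elements, and a Hamming ball of radius $N/20$ has at most $2^{0.3N}$ elements. So $Q(z,z^*)\ge N/20$ with probability at least $1-2^{-N/5}$. By Lemma~\ref{lem:quot}, there is $c_1>0$, depending only on $\alpha$, such that
\begin{equation}
\label{eq:far}
\PP\big(\FGW(\Gamma_z,\Gamma_{z^*})\ge c_1/k\big)\ge1-2^{-N/5}.
\end{equation}

Let $\Phi$ be any Hilbert-valued map on isomorphism classes of graphs. Following \cite{kn}, expand it as $\Phi(\Gamma_z)=\sum_u(-1)^{u\cdot z}\Phi_u$. Since $\Phi(\Gamma_z)$ is invariant under $z\mapsto z+Ay$, the coefficient $\Phi_u$ vanishes unless $u^\top A=0$. Apart from $u=0$, only frequencies with $|u|\ge\beta N$ occur. One resampling step multiplies the character $u$ by $1-|u|/N$ in expectation. Therefore
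\begin{gather}
\label{eq:poincare}
\EE\|\Phi(\Gamma_z)-\Phi(\Gamma_{z^1})\|^2=2\sum_u\frac{|u|}N\|\Phi_u\|^2\ \ge\ \beta\,\EE\|\Phi(\Gamma_z)-\Phi(\Gamma_{z^*})\|^2,\\
\label{eq:blind}
\EE\langle\Phi(\Gamma_z),\Phi(\Gamma_{z^T})\rangle-\EE\langle\Phi(\Gamma_z),\Phi(\Gamma_{z^*})\rangle\ \le\ (1-\beta)^T\,\EE\|\Phi(\Gamma_z)\|^2 .
\end{gather}

(i) Suppose that $\frac32kb4^b\le n$. By \eqref{eq:far}, \eqref{eq:poincare} and $D\ge\FGW$, some pair $(z,z^1)$ satisfies
\[
D(\Gamma_z,\Gamma_{z^1})\ge\frac{\beta c_1}{2k},\qquad\text{while}\qquad\FGW(\Gamma_z,\Gamma_{z^1})\le\frac1{k^2b}
\]
by \eqref{eq:near}. Given $\varepsilon\in[1/n,1]$, take $b=\lceil(\log n)/10\rceil$, and let $k$ be the least multiple of $6$ with $k\ge\max\{k_0,(\varepsilon b)^{-1/2}\}$. The graphs have $O(n^{0.64}\log n)$ nodes, which is at most $n$ for large $n$. We have $1/(k^2b)\le\varepsilon$ and $\min\{1,\sqrt{\varepsilon\log n}\}\lesssim1/k$. This proves the first claim. For the second, take $b=1$ and let $k$ be the largest multiple of $6$ with $6k\le n$.

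(ii) Write $\kappa=\langle\Phi(\cdot),\Phi(\cdot)\rangle$, and let $\eta$ be the supremum in the statement, which we may assume finite. Then $\|\Phi\|^2\le1+\eta$. Take $k=k_0$ and $T=\lfloor\sqrt b\rfloor$, and let $b\to\infty$. By \eqref{eq:near} and \eqref{eq:far},
\[
\EE\,\kappa(\Gamma_z,\Gamma_{z^T})\ge1-\eta-o(1),\qquad
\EE\,\kappa(\Gamma_z,\Gamma_{z^*})\le e^{-\gamma c_1/k_0}+\eta+o(1).
\]
By \eqref{eq:blind}, the first expectation exceeds the second by at most $o(1)$. Hence $2\eta\ge1-e^{-\gamma c_1/k_0}$.
\end{proof}

\end{document}
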